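\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\g}{\mathfrak{g}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Greg}{G_{\mathrm{reg}}}
\newcommand{\Gsing}{G_{\mathrm{sing}}}
\newcommand{\Gfin}{G_{\mathrm{fin}}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Ad}{Ad}

\title{\bf\Large A Short Proof of the Cut Locus Theorem for Compact $K-P$
Problems with Simply Connected, Nonpositively Curved Regular Quotient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Cartan decomposition $\g=\cK\oplus\cP$, with $\cP$ bracket generating,
gives a compact connected semisimple Lie group $G$ a sub-Riemannian structure
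which is invariant under conjugation by $K=e^{\cK}$. A theorem of D'Alessandro
and Sheller asserts that, if the regular part of the orbit space is simply
connected and has nonpositive sectional curvature, then the cut locus of the
identity contains no regular point. Their argument treats this regular part as
a complete manifold, which it never is. We give a short proof of the theorem
under its original hypotheses. It is a covering argument in which the
monotonicity of one matrix function takes the place of completeness. We also
obtain the quotient metric from a single identity, and show in a few lines that
the minimal isotropy group is the intersection of $K$ with the center of $G$.
This replaces their matrix computation for type {\bf AIII} and covers all
types at once.
\end{abstract}

\section*{List of Symbols}
\noindent
$G$, $\g$, $\one$ -- compact connected semisimple Lie group, its Lie algebra,
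its identity\\
$\langle\cdot|\cdot\rangle$, $|\cdot|$ -- a negative multiple of the Killing
form, and its norm\\
$\xi_{\cK}$, $\xi_{\cP}$ -- components of $\xi\in\g=\cK\oplus\cP$\\
$K_x$, $\cV_x$ -- isotropy group and tangent space to the orbit at $x$, for
conjugation by $K$\\
$\Greg$, $\Gsing$ -- points of minimal isotropy type, and the remaining points\\
$\Gfin$ -- points whose isotropy group is finite\\
$\pi:G\to G/K$, $M:=\Greg/K$ -- projection to the orbit space, and the regular
quotient\\
$d$, $d_Q$ -- sub-Riemannian distance on $G$, Riemannian distance on $M$

\section{Introduction}

In a K-P problem one steers a right invariant system on a semisimple Lie group
$G$ in minimum time, with bounded controls in the $\cP$ part of a Cartan
decomposition. These problems go back to Jurdjevi\'c and serve as models in
quantum control \cite{BCG}, \cite{AD}. The candidate trajectories are explicit,
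so the main question is where they stop being optimal, that is, what the
{\it cut locus} is. Conjugation by $K$ is a symmetry of the problem. Albertini
and D'Alessandro \cite{AD} used it to show that a geodesic from the identity
loses optimality, at the latest, when it passes from the regular part of this
action to the singular part. For compact $G$, D'Alessandro and Sheller
\cite{DS} put a Riemannian metric on $M=\Greg/K$ and gave a converse: if $M$ is
simply connected and nonpositively curved, then no regular point is a cut
point. This is their main result, and it is Theorem \ref{main} below.

The argument in \cite{DS} is the only one that we know of. It builds the metric
through three lemmas, proves a correspondence between minimizing geodesics of
$G$ and of $M$, and then invokes the convexity of the distance in a Hadamard
manifold. The last step has a gap. A Hadamard manifold is complete, while the
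missing point $\pi(\one)$ always lies at finite distance from $M$. Knowing that
minimizing geodesics stay in the regular part is not enough to repair this
(Remark \ref{gap}).

Our proof works with the exponential map at one regular point and shows
directly that it is a covering of $M$. The only difficulty is that a limit of
geodesics might touch an orbit of lower dimension. A short lemma on symplectic
matrices excludes this. We need neither the correspondence theorem of
\cite{DS}, nor any global theorem on nonpositive curvature, nor any analysis of
the metric near the singular part. Curvature enters only through the convexity
of the norm of a Jacobi field. The covering argument takes more lines than the
appeal to Hadamard manifolds which it replaces, but that appeal is not valid.
The other steps are shortened or removed, and no result of \cite{DS} or
\cite{AD} is assumed.

The ingredients have the following origins. The quotient metric is that of
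\cite{DS}. Lemma \ref{kleiner} is a version of what is known in Riemannian
geometry as Kleiner's lemma, and its proof follows \cite[Proposition 3.5]{AD}
and \cite{AKLM}. Path lifting is the classical route to the Cartan--Hadamard
theorem \cite[Chapter 7]{doCarmo}, a theorem which Hebda \cite{Hebda} extended
to Riemannian foliations. The monotone matrix in Lemma \ref{limit} is a standard
tool for linear Hamiltonian systems \cite{Coppel}. For Riemannian quotients, the
link between conjugate points and the way in which nearby geodesics cross
singular orbits appears in the work of Lytchak and Thorbergsson \cite{LT}.

Section \ref{back} fixes the setting and lists the standard facts that we use.
Section \ref{metric} constructs the quotient metric, and section \ref{iso}
shows that it always exists. Section \ref{cut} contains the proof of the main
theorem, which section \ref{su2} illustrates on $SU(2)$. Theorems 1--4 are
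numbered as their counterparts in \cite{DS}. Once the metric is given, the
proof of Theorem \ref{main} does not depend on Theorems \ref{center} and
\ref{corr}.

\section{$K-P$ problems and the conjugation action}\label{back}

\subsection{The sub-Riemannian structure}

Throughout, $G\neq\{\one\}$ is a compact connected semisimple Lie group, and
$\g=\cK\oplus\cP$ with
\[
[\cK,\cK]\subseteq\cK,\qquad[\cK,\cP]\subseteq\cP,\qquad[\cP,\cP]\subseteq\cK .
\]
The two summands are orthogonal. As in \cite{DS}, $\cP$ is assumed to generate
$\g$. We identify $T_xG$ and $T_x^*G$ with $\g$ by means of right translation
and $\langle\cdot|\cdot\rangle$. A Lipschitz curve $\gamma$ is {\it horizontal}
if $\dot\gamma\in\cP$ almost everywhere, and its length is $\int|\dot\gamma|$.
By the Chow--Rashevskii theorem and compactness, the resulting distance $d$ is
continuous and is realized by {\it minimizing geodesics} \cite{ABB}, which we
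parametrize with constant speed. The {\it cut locus} of $\one$ consists of the
endpoints of those nonconstant minimizing geodesics from $\one$ which have no
minimizing prolongation.

\subsection{Extremals}

The Hamiltonian on $T^*G$ is $H(x,\xi)=\frac12|\xi_{\cP}|^2$. Hamilton's
equations say that $\dot x=\xi_{\cP}$ and that $\Ad_x^{-1}\xi$ is constant.
Hence $\dot\xi=[\xi_{\cP},\xi_{\cK}]$, and $\xi_{\cK}$ is constant as well. The
trajectory starting at $(x,\xi)$ projects to the {\it extremal}
\begin{equation}\label{extremal}
\gamma_\xi(t)=e^{-t\xi_{\cK}}e^{t\xi}x .
\end{equation}
It is defined and analytic for all $t$, and $\gamma_\xi(t)=\gamma_{t\xi}(1)$.

We use the Pontryagin maximum principle in the following form
\cite[Chapter 12]{AS}. A shortest horizontal curve of constant speed from a
point to a submanifold has a lift to $T^*G$ whose final value annihilates the
tangent space of the submanifold. This lift either is a trajectory of $H$ (the
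normal case), or is nowhere zero and annihilates $\cP$ (the abnormal case).

\subsection{Symmetries}

The compact connected subgroup $K$ with Lie algebra $\cK$ acts on $G$ by
$x\mapsto kxk^{-1}$. The action fixes $\one$ and preserves horizontal curves,
their lengths, and $H$. The tangent space to the orbit at $x$ is
\[
\cV_x=\{A-\Ad_xA\;:\;A\in\cK\}.
\]
The map $A\mapsto A-\Ad_xA$ is injective on $\cK$ exactly when $K_x$ is finite.
Such points form an open set $\Gfin$.

By the principal orbit theorem \cite[Chapter IV]{Bredon}, a compact Lie group
acting smoothly on a connected manifold has a {\it minimal} isotropy group,
which is conjugate to a subgroup of every other one. The points with minimal
isotropy group form an open dense set, which fibers over a connected manifold
of orbits. For our action this fibration is $\pi:\Greg\to M$.

Call an extremal {\it orthogonal} if its covector annihilates $\cV$. If this
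holds at one time then it holds at all times, since for $A\in\cK$ the quantity
\[
\langle\xi|A-\Ad_xA\rangle=\langle\xi_{\cK}-\Ad_x^{-1}\xi\,|A\rangle
\]
is constant along the trajectories of $H$.

\section{The metric on the quotient}\label{metric}

\begin{theorem}\label{exists}
There is a Riemannian metric on $M$ for which $\pi_*:\cP\to T_{\pi(x)}M$ is an
isometric isomorphism at every $x\in\Greg$ if and only if the minimal isotropy
group is finite.
\end{theorem}

\begin{proof}
Since $\Ad_x$ preserves the norm,
\[
|A-\Ad_xA|^2=2\langle A\,|\,A-\Ad_xA\rangle .
\]
If $A\in\cK$ and $A-\Ad_xA\in\cP$, the right hand side vanishes. Thus
$\cP\cap\cV_x=0$ for all $x\in G$, and
\begin{equation}\label{split}
\g=\cP\oplus\cV_x\quad\Longleftrightarrow\quad x\in\Gfin .
\end{equation}
At a regular point $\ker\pi_*=\cV_x$, so this is also the condition for
$\pi_*|_{\cP}$ to be an isomorphism. The inner product which it induces depends
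only on $\pi(x)$, because $K$ preserves $\cP$ and its norm.
\end{proof}

Points of $\Gfin$ need not be regular, but locally the same construction applies
to them. For $x\in\Gfin$ and $v\in T_xG$, let $\|v\|$ be the norm of the
$\cP$-component of $v$ in the splitting (\ref{split}). Then $\|\cdot\|^2$ is a
smooth $K$-invariant quadratic form with kernel $\cV$. The orbits foliate
$\Gfin$, so each point has a neighborhood with a submersion $\sigma$ onto a
manifold $B$, whose fibers are connected open pieces of orbits. By invariance,
$\|\cdot\|^2$ descends to a Riemannian metric on $B$. We call $B$ a {\it local
quotient}. It has two properties.

\begin{itemize}
\item[(Q1)] {\it If $M$ has nonpositive sectional curvature, so does $B$.}
Indeed, the images of regular points form a dense open subset of $B$ which is
locally isometric to $M$.

\item[(Q2)] {\it Orthogonal extremals project to geodesics of $B$.} Indeed, in
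coordinates $(y,z)$ with $\sigma(y,z)=y$, their covectors satisfy $p_z=0$. Since
$\sigma_*$ is an isometry on $\cP$, we have $H(y,z,p_y,0)=\frac12|p_y|_B^2$. So
Hamilton's equations for $(y,p_y)$ are the geodesic equations of $B$.
\end{itemize}

\section{The minimal isotropy group}\label{iso}

\begin{theorem}\label{center}
The minimal isotropy group for conjugation by $K$ is the finite group
$K\cap Z(G)$, where $Z(G)$ is the center of $G$. In particular, for type
{\bf AIII} on $SU(n)$ it is $\{\omega\one:\omega^n=1\}$.
\end{theorem}

\begin{proof}
The closed normal subgroup $C=\bigcap_{h\in G}hKh^{-1}$ has as its Lie algebra
an ideal contained in $\cK$. The orthogonal ideal contains $\cP$, so it is all
of $\g$. Therefore $C$ is discrete and, $G$ being connected, central.

Let a maximal torus $\mathbb T$ of $G$ act on the cosets $hK$ by left
multiplication. Since $\mathbb T$ is Abelian, a minimal isotropy group
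$\mathbb T\cap gKg^{-1}$ of this action is contained in all the others, and
hence in $C$. Choose $x$ generating a dense subgroup of $g^{-1}\mathbb Tg$. A
maximal torus is its own centralizer, so
$K_x=K\cap g^{-1}\mathbb Tg\subseteq C\subseteq K\cap Z(G)$. Conversely,
$K\cap Z(G)$ fixes every point. In type {\bf AIII} the group $K$ consists of
the block diagonal matrices, and so contains the center of $SU(n)$.
\end{proof}

Thus $\Greg\subseteq\Gfin$, and the metric of Theorem \ref{exists} is defined.

\section{Geodesics and the cut locus}\label{cut}

Call a horizontal curve of constant speed {\it orbit minimizing} if its length
is the distance between the orbits of its endpoints. By compactness and
symmetry, any point is joined to any orbit by such a curve. Since $K$ fixes
$\one$, every minimizing geodesic from $\one$ is orbit minimizing.

\begin{lemma}\label{kleiner}
An orbit minimizing curve $\gamma:[0,T]\to G$ with $\gamma(T)\in\Greg$ is an
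orthogonal extremal, and $\gamma((0,T])\subseteq\Greg$.
\end{lemma}

\begin{proof}
The final covector given by the maximum principle annihilates
$\cV_{\gamma(T)}$. In the abnormal case it would annihilate $\cP$ too, and would
vanish by (\ref{split}). So $\gamma$ is an orthogonal extremal.

Let $k\in K$ fix $\gamma(s)$, where $0<s<T$. The curve equal to $\gamma$ on
$[0,s]$ and to $k\gamma k^{-1}$ on $[s,T]$ satisfies the same hypotheses. It is
therefore analytic, and so it coincides with $\gamma$. Hence
$K_{\gamma(s)}\subseteq K_{\gamma(T)}$, and $\gamma(s)$ is regular.
\end{proof}

The correspondence theorem of \cite{DS} follows at once. We shall not use it.

\begin{theorem}\label{corr}
Let $\gamma:[0,T]\to G$ be a minimizing geodesic from $\one$ to $q\in\Greg$. For
$0<s<T$, the curve $\pi\circ\gamma|_{[s,T]}$ is a minimizing geodesic of $M$,
and $d_Q(\pi(\gamma(s)),\pi(q))\to d(\one,q)$ as $s\to0^+$.
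\end{theorem}

\begin{proof}
By Lemma \ref{kleiner} the curve lies in $M$, and it has the same speed as
$\gamma$. As the fibers of $\pi$ are compact, a shorter path in $M$ would lift to
a horizontal curve from $\gamma(s)$ to the orbit of $q$. This is impossible,
because $\gamma$ is orbit minimizing. So $d_Q(\pi(\gamma(s)),\pi(q))$ is the
length of $\gamma|_{[s,T]}$, which tends to $d(\one,q)$.
\end{proof}

The next lemma is our substitute for completeness. Let $\phi_t$ be the flow of
$H$, and let $\Lambda\subseteq T^*G$ be a Lagrangian submanifold. Write
$E_t:\Lambda\to G$ for $\phi_t$ followed by the projection to $G$.

\begin{lemma}\label{limit}
Let $\lambda_n\to\lambda$ in $\Lambda$, with $dE_t(\lambda_n)$ invertible for all
$n$ and all $t\in[a,b]$. If $dE_t(\lambda)$ is invertible for $t=a$ and $t=b$,
then it is invertible for all $t\in[a,b]$.
\end{lemma}

\begin{proof}
Along $\Lambda$ near $\lambda$, choose a continuous symplectic frame of
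$T(T^*G)$ whose first half spans $T\Lambda$. With this frame at the source and
canonical coordinates $(x,p)$ at the target, $d\phi_t$ is a symplectic matrix:
\[
d\phi_t=\begin{pmatrix}X&Y\\U&W\end{pmatrix},\qquad
X^\top U=U^\top X,\qquad X^\top W-U^\top Y=I .
\]
Here $X=dE_t$. Where $X$ is invertible put $S=X^{-1}Y$, which does not depend on
the coordinates. The two relations give $X^\top(W-US)=I$. Linearizing
$\dot x=H_p$ gives $\dot X=H_{px}X+H_{pp}U$ and $\dot Y=H_{px}Y+H_{pp}W$. Hence
\[
\dot S=X^{-1}(\dot Y-\dot XS)=X^{-1}H_{pp}(W-US)=X^{-1}H_{pp}(X^{-1})^\top ,
\]
and this is symmetric and positive semidefinite. So the matrices $S_n$ belonging
to $\lambda_n$ satisfy
\[
0\le S_n(t)-S_n(a)\le S_n(b)-S_n(a),\qquad t\in[a,b].
\]
By hypothesis $S_n(a)$ and $S_n(b)$ converge. Thus, for fixed $t$, a subsequence
of $S_n(t)$ has a limit $S_\infty$, and $Y(t)=X(t)S_\infty$ at $\lambda$. It
follows that $X(t)$ has the same rank as the block row $(X(t)\ \,Y(t))$. That
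rank is full, because $d\phi_t$ is invertible.
\end{proof}

\begin{theorem}\label{main}
If $M=\Greg/K$ is simply connected and its sectional curvature is nonpositive,
then no point of $\Greg$ belongs to the cut locus of $\one$.
\end{theorem}

\begin{proof}
Fix $x\in\Greg$ and let $N=\cV_x^\perp$. The orthogonal extremals from $x$ are
the curves (\ref{extremal}) with $\xi\in N$. By (\ref{split}),
$\dim N=\dim\cP=\dim M$, and $\eta\mapsto|\eta_{\cP}|$ is a norm on $N$.
Consider the open subsets of $N$
\[
D=\{\xi\in N:\gamma_\xi([0,1])\subseteq\Gfin\},\qquad
\Omega=\{\xi\in D:\gamma_\xi(1)\in\Greg\},
\]
and the map $F:\Omega\to M$, $F(\xi)=\pi(\gamma_\xi(1))$.

\medskip\noindent{\it Step 1: $F$ does not decrease lengths.}
For $\xi,\eta\in N$ let $J_\eta(t)=\partial_s|_{s=0}\,\gamma_{\xi+s\eta}(t)$. If
$\xi\in D$, then by (Q1) and (Q2) the function $\|J_\eta(t)\|$ is locally the
norm of a Jacobi field in nonpositive curvature, so it is convex. Since
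$J_\eta(t)=t\eta_{\cP}+o(t)$ as $t\to0$, we get
\begin{equation}\label{rauch}
\|J_\eta(t)\|\ge t\,|\eta_{\cP}|,\qquad 0\le t\le1 .
\end{equation}
Taking $t=1$ shows that $F$ is a local diffeomorphism which does not decrease
lengths.

\medskip\noindent{\it Step 2: if $\xi\in\overline D$ and
$\gamma_\xi(1)\in\Greg$, then $\xi\in\Omega$.}
Let $\Lambda$ be the conormal bundle of the orbit of $x$. It is Lagrangian, and
it is locally parametrized by $K\times N$, with
$E_t(k,\xi)=k\gamma_\xi(t)k^{-1}$. At $(\one,\xi)$,
\begin{equation}\label{dE}
dE_t(A,\eta)=(A-\Ad_{\gamma_\xi(t)}A)+J_\eta(t),\qquad A\in\cK,\ \eta\in N .
\end{equation}
For every $\xi\in\overline D$ and $0<t\le1$ we have
\begin{equation}\label{equiv}
dE_t(\one,\xi)\text{ is invertible}\quad\Longleftrightarrow\quad
\gamma_\xi(t)\in\Gfin .
\end{equation}
To go from left to right, take $\eta=0$ in (\ref{dE}). Conversely, if
$\gamma_\xi(t)\in\Gfin$, then (\ref{rauch}) holds at this $t$ by continuity. The
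first term of (\ref{dE}) lies in the kernel of $\|\cdot\|$, so $dE_t(A,\eta)=0$
forces $\eta=0$, and then $A=0$.

Now let $\xi_n\to\xi$ with $\xi_n\in D$ and $\gamma_\xi(1)\in\Greg$. Choose
$a\in(0,1)$ with $\gamma_\xi([0,a])\subseteq\Gfin$. By (\ref{equiv}), Lemma
\ref{limit} applies on $[a,1]$ and yields $\gamma_\xi([a,1])\subseteq\Gfin$.
Thus $\xi\in\Omega$.

\medskip\noindent{\it Step 3: $F$ is injective on each component of $\Omega$.}
Suppose that a smooth path $c:[0,1]\to M$ has been lifted through $F$ on
$[0,s)$. By Step 1 the lift has finite length, so it converges to some
$\xi\in\overline D$. By continuity $\pi(\gamma_\xi(1))=c(s)$, and Step 2 gives
$\xi\in\Omega$. Hence smooth paths lift entirely, from any initial preimage. A
local diffeomorphism with this property is a covering: the sheets over a
coordinate ball are obtained by lifting its radii from the preimages of the
center. The assertion follows because $M$ is simply connected.

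\medskip\noindent{\it Step 4: every orthogonal extremal arc contained in $\Greg$
is minimizing.}
Since $x$ was arbitrary, we may write the arc as $\gamma_\xi|_{[0,1]}$ with
$\xi\in N$. Join $x$ to the orbit of $\gamma_\xi(1)$ by an orbit minimizing
curve. By Lemma \ref{kleiner} this curve lies in $\Greg$ and is
$\gamma_\eta|_{[0,1]}$ for some $\eta\in N$. The segments from $0$ to $\xi$ and
from $0$ to $\eta$ both lie in $\Omega$, and $F(\xi)=F(\eta)$. By Step 3,
$\xi=\eta$.

\medskip
Finally, let $\gamma:[0,T]\to G$ be a minimizing geodesic from $\one$ to
$q\in\Greg$. By Lemma \ref{kleiner} it is an orthogonal extremal and, as $\Greg$
is open, its prolongation satisfies $\gamma((0,T'])\subseteq\Greg$ for some
$T'>T$. By Step 4 it is minimizing on $[s,T']$ for every $s\in(0,T')$. Since $d$
is continuous, it is minimizing on $[0,T']$. So $q$ is not a cut point.
\end{proof}

\begin{remark}\label{gap}
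The manifold $M$ is never complete. Indeed $\cK\ne0$, since $\g$ is not Abelian,
so $\one\in\Gsing$. A minimizing geodesic from $\one$ to a regular point
therefore projects, for $t>0$, to a curve of finite length in $M$ with no limit
in $M$ as $t\to0$.

Nor can completeness be replaced, for general manifolds, by the existence of
minimizing geodesics. By a construction of Gromov, worked out by Buser and
Gromoll \cite{BG}, $S^3$ has a metric $h$ with sectional curvature at most $1$
and diameter less than $\pi$. The open cone $(0,\infty)\times S^3$ with metric
$dr^2+r^2h$ is simply connected and nonpositively curved, and any two of its
points are joined by a minimizing geodesic. Yet it has cut points, lying over
those of $h$. Some further information, such as that of Step 2, is thus needed.
\end{remark}

\section{Example: $SU(2)$}\label{su2}

We close with the example of \cite{DS}, where the incompleteness can be seen
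explicitly. Let $K$ be the diagonal subgroup of $SU(2)$, and write
\[
x=\begin{pmatrix}z&w\\-\bar w&\bar z\end{pmatrix}\in SU(2),\qquad
P=\begin{pmatrix}0&u\\-\bar u&0\end{pmatrix}\in\cP ,
\]
with the inner product scaled so that $|P|=|u|$. The orbit of $x$ is determined
by $z$, the singular part is $K$, and $M$ is the disc $|z|<1$. The velocity $Px$
gives $\dot z=-u\bar w$. So, with $z=e^{i\varphi}\sin\theta$, the quotient metric
is
\[
\frac{|dz|^2}{1-|z|^2}=d\theta^2+\tan^2\theta\,d\varphi^2,\qquad
0\le\theta<\frac{\pi}{2}.
\]
The boundary of the disc is at distance $\pi/2$ from the center. The curvature
is $-(\tan\theta)''/\tan\theta=-2/\cos^2\theta$, so Theorem \ref{main} places the
cut locus inside $K$.

Conversely, no nonconstant horizontal curve stays in $K$. If a minimizing
geodesic from $\one$ to a point of $K\setminus\{\one\}$ had a minimizing
prolongation, it would reach a regular point after a singular one, contrary to
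Lemma \ref{kleiner}. The cut locus is therefore $K\setminus\{\one\}$, as was
found by Boscain and Rossi \cite{BR}.

\end{document}
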